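# The Size of Bound Consistent CNF Encodings of the Global Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Katriel and Thiel narrow all variables of a *global cardinality constraint*, including the count variables, to bound consistency in time $O(n+n')$, where $n$ is the number of assignment variables and the values are $1,\dots,n'$. We ask how large a CNF formula must be if unit propagation is to do the same. Ranges are described by $O(nn')$ order literals, and auxiliary variables are unrestricted. For $n\ge n'$ the answer is $nn'^2$ up to logarithmic factors. Every such formula has $\Omega(nn'^2/\log n')$ literal occurrences, and $\Omega(nn'^2)$ if $n\ge n'\log n'$, while $O(nn'^2\log n)$ always suffice. The lower bound uses only the narrowing of the upper endpoints of the count variables. It carries over to the *Sortedness* constraint.

**Keywords**

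Global cardinality constraint, count variables, unit propagation, lower bounds.

## 1 Introduction

A *Global Cardinality Constraint* (GCC) relates assignment variables $x_1,\dots,x_n\in\{1,\dots,n'\}$ to count variables $c_1,\dots,c_{n'}\in\{0,\dots,n\}$. Its *solutions* are the tuples with
$$c_i=|\{j : x_j=i\}|\qquad (i=1,\dots,n').$$
A *box* gives every variable a non-empty interval, called its range. To achieve *bound consistency* is to replace a box by the smallest box with the same solutions, or to report that it has none.

Régin [15] filters the assignment variables by a flow computation, and Quimper et al. [14] give a fast bound consistency algorithm for them. Katriel and Thiel [7] were the first to achieve bound consistency for the count variables as well. They need time $O(n+n')$ on normalized ranges. They also describe a simpler procedure for the counts, which is not always exact.

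A SAT solver receives the constraint as a set of clauses and narrows ranges by unit propagation. A correct formula of size $O(nn'\log n)$ is obtained by counting each value with a sorting network. We ask how much larger the formula must be to reproduce the narrowing of [7].

Bessiere, Katsirelos, Narodytska and Walsh [4] relate unit propagation to monotone circuits. They conclude that *arc* consistency for AllDifferent, a special case of GCC, has no encoding of polynomial size. Their argument needs domains with holes. Together with Quimper [3], they decompose GCC with one counter for each interval of values, using $O(nn'^2)$ Boolean variables. They prove bound consistency of the assignment variables for given cardinality bounds. For the at-most-one constraint, Kučera, Savický and Vorel [9] prove a lower bound that is linear in the number of inputs; see [8] for recent work on encodings of Boolean cardinality constraints. We know of no earlier lower bound for bound consistency of GCC that exceeds the number of inputs by a polynomial factor.

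In this paper we show that once the count variables are to be narrowed, a counter for every interval is nearly optimal for $n\ge n'$. For $n=n'$, the smallest formula has size between $\Omega(n^3/\log n)$ and $O(n^3\log n)$, although there are only $O(n^2)$ inputs and the algorithm being imitated takes time $O(n)$. The lower bound applies even to formulas that only match the inexact procedure of [7]. For the upper bound we add two families of equations to the decomposition of [3] and prove that all variables become bound consistent.

The lower bound starts from the observation that the upper endpoints of the counts resemble a Boolean matrix product. This product has cubic monotone complexity by results of Pratt [13], Paterson [12], and Mehlhorn and Galil [10], and we borrow from this work the idea of switching on the inner indices one at a time. Their theorems do not apply directly, because our inputs are only interval endpoints and the resemblance holds only on sparse inputs. The main new step is a weighting of the propagation rules that accounts for this sparsity.

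## 2 Preliminaries

### 2.1 Order literals and encodings

We use the order encoding [16]. An integer variable $y\in\{p,\dots,q\}$ is represented by Boolean variables $[y\ge k]$ for $p<k\le q$. We write $[y\le k]$ for the negation of $[y\ge k+1]$. For other values of $k$ these expressions denote constants. For a box $Q$, let $\langle Q\rangle$ be the set of order literals that hold throughout $Q$.

An *encoding* is a CNF formula over the order variables and any auxiliary variables whose models project exactly onto the solutions. Its *size* is its number of literal occurrences.

An encoding is *bound consistent* if the following holds for every box $Q$. If $Q$ has no solution, unit propagation from $\langle Q\rangle$ reaches a conflict. Otherwise it derives every order literal that holds in all solutions in $Q$.

For the lower bound we need less. An encoding *narrows the upper counts* if, for every box $Q$ with a solution, unit propagation derives every literal $[c_i\le k]$ that holds in all solutions in $Q$.

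**Running example:** Let $n=n'=6$ and $c_1,c_2\ge1$. Variables that are not listed have their full range.

| | $x_1$ | $x_2$ | $x_3$ | largest $c_6$ |
|---|---|---|---|---|
| first box | [3,5] | [1,6] | [1,6] | 3 |
| second box | [2,4] | [1,4] | [3,6] | 4 |

In the first box, two variables other than $x_1$ must take the values 1 and 2. The second box contains the assignment $(2,1,6,6,6,6)$.

### 2.2 Unit propagation as a closure

A clause $\ell_1\vee\ell_2\vee K$ with more than three literals can be replaced by $\ell_1\vee\ell_2\vee z$ and $\neg z\vee K$, where $z$ is new. Every model extends to the new formula, and every propagation step can still be made, in two steps. We repeat this until all clauses have at most three literals.

Each literal of a clause now gives a *rule*. Its *head* is that literal and its *premises* are the negations of the others. An encoding of size $\sigma$ thus gives at most $3\sigma$ rules, each with at most two premises.

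For a set $I$ of literals, let $cl(I)$ be the smallest superset of $I$ that contains the head of a rule whenever it contains its premises. The operator $cl$ is monotone. If $I$ holds in some model, then $cl(I)$ holds in that model and contains everything that unit propagation derives from $I$. The rules may form cycles.

## 3 Finding hard boxes

Let $n\ge2$ and $n'\ge4$, and put
$$N=\lfloor n/2\rfloor,\qquad B=\lfloor n'/2\rfloor-1,\qquad A=\min(N,B),\qquad s=\lfloor n/(2A)\rfloor .$$
These numbers are positive, $N+sA\le n$, and $A+B+2\le n'$.

We call $x_1,\dots,x_N$ *items* and identify them with their indices. The other assignment variables are *fillers* and always have their full range. An item is at *position* $(a,b)$, where $0\le a\le A$ and $0\le b\le B$, if its range is $[a+1,n'-b]$. Define:

- $X_j(a)$, the set of order literals implied by $x_j\ge a+1$;
- $Y_j(b)$, the set of order literals implied by $x_j\le n'-b$;
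- $C(a)=\{[c_i\ge k] : 1\le i\le a,\ 1\le k\le s\}$.

All three sets grow with their argument and are empty at 0. For $1\le a\le A$ and $1\le b\le B$ we define the *target*
$$t(a,b)=[\,c_{n'-b+1}\le n-sa-1\,].$$

A list of positions $(a_j,b_j)_{j\le N}$ is *$(a,b)$-sparse* if
$$|\{j : a_j\ge a-\delta \text{ and } b_j\ge b\}|\le s\delta\qquad\text{for }\delta=0,\dots,a.$$
The second box of the running example is $(2,1)$-sparse.

**Lemma 1** *If an encoding narrows the upper counts, then for $1\le a\le A$ and $1\le b\le B$:*

(I) *$t(a,b)\in cl\big(C(a)\cup X_j(a)\cup Y_j(b)\big)$ for every item $j$.*

(II) *$t(a,b)\notin cl\big(C(a)\cup\bigcup_j (X_j(a_j)\cup Y_j(b_j))\big)$ for every $(a,b)$-sparse list.*

**Proof** Let $v=n'-b+1$. The box in (I) has a solution, since the fillers can supply $s$ copies of each of $1,\dots,a$. In every solution at least $sa$ variables take these values, and $x_j$ takes neither one of them nor $v$. So $c_v\le n-sa-1$, and the target is derived.

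For (II), sort the items with $b_j\ge b$ by decreasing $a_j$. There are at most $sa$ of them. Consider the $k$th one and let $\delta=\lceil k/s\rceil-1$. Since $s\delta<k$, sparsity gives $a_j<a-\delta$, so we may give this item the value $a-\delta$. No value is used more than $s$ times in this way.

Use fillers to bring each of $c_1,\dots,c_a$ to exactly $s$. All remaining variables have $v$ in their range, and we give them this value. We obtain a solution with $c_v=n-sa$. A model that extends it satisfies the closure in (II) and falsifies the target. ∎

## 4 Counting the rules

In this section we use only (I), (II), and the fact that $C$, $X_j$ and $Y_j$ grow with their arguments and are empty at 0.

The idea is as follows. A derivation of $t(a,b)$ from item $j$ must combine information about the two endpoints of $j$. We would like to charge the triple $(j,a,b)$ to a rule that does this, but one rule may serve many values of $a$. In that case its head can usually be derived from another item whose left endpoint is much smaller. A sparse list has room for many such items. So unless the triple uses many of these shared rules, we can produce all their heads at once and violate (II).

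Let
$$P_j(a,b)=cl\big(C(a)\cup X_j(a)\cup Y_j(b)\big).$$
For a literal $h$ define
$$f_j(h)=\min\{a : h\in P_j(a,B)\},\qquad g_j(h,a)=\min\{b : h\in P_j(a,b)\},$$
where the minimum of the empty set is $\infty$.

Partition the items into *tested* items $T$, *background* items $G$ and *reserve* items $R$. The partition is arbitrary for now. Let $f(h)=\min_{i\in R}f_i(h)$.

A *triple* is a tuple $(j,a,b)$ with $j\in T$, $1\le a\le A$ and $1\le b\le B$. For a triple let
$$Z_j^-=cl\Big(C(a)\cup\bigcup_{i\in G\,\cup\,\{i\in T\,:\,i<j\}}\big(X_i(a)\cup Y_i(b-1)\big)\Big),$$
and define $Z_j^+$ in the same way with $i\le j$ in place of $i<j$. The dependence on $a$ and $b$ is suppressed. For fixed $(a,b)$, the sets $Z_j^+\setminus Z_j^-$ are pairwise disjoint, because they are the increments of a growing chain.

A rule with head $h$ is *critical* for $(j,a,b)$ if it has a premise in $Z_j^+\setminus Z_j^-$ and
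$$h\in P_j(a,b),\qquad h\notin P_j(a-1,B),\qquad h\notin Z_j^+ .$$
Its *weight* for this triple is
$$\begin{cases}1&\text{if } f(h)\ge a,\\[2pt] \dfrac1{s\,(a-f(h))}&\text{if } f(h)<a.\end{cases}$$

**Lemma 2** *For every triple, the critical rules have total weight at least 1.*

**Proof** Suppose that the total for $(j,a,b)$ is less than 1. Then $f(h)<a$ for the head $h$ of every critical rule. Moreover, for each integer $\delta\ge1$, at most $s\delta-1$ critical rules have $f(h)\ge a-\delta$, since each of them weighs at least $1/(s\delta)$.

For each critical rule, with head $h$, choose a reserve item $i$ with $f_i(h)=f(h)$. Place the items as follows:

- the background items and the tested items before $j$ at $(a,b-1)$;
- the item $j$ at $(a-1,B)$;
- each chosen reserve item at $(a',B)$, where $a'$ is the largest $f(h)$ among the rules that chose it;
- all other items at $(0,0)$.

Only $j$ and the chosen items have second coordinate at least $b$. None of them has first coordinate $a$ or more. For $\delta\ge1$, at most $1+(s\delta-1)$ of them have first coordinate at least $a-\delta$. So the list is $(a,b)$-sparse.

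Let $Z$ be the closure of $C(a)$ and the literals of these positions. By (II), $t(a,b)\notin Z$. By monotonicity, $Z$ contains $Z_j^-$ and $P_j(a-1,B)$. It also contains the head $h$ of every critical rule, since $h\in P_i(f(h),B)\subseteq Z$ for the chosen item $i$.

We claim that
$$P_j(a,b)\setminus Z_j^+\subseteq Z .$$
List the literals of $P_j(a,b)$ in an order in which they can be derived, and use induction on this order. Let $h\in P_j(a,b)\setminus Z_j^+$.

Case 1: $h$ is an initial literal. Since $C(a)\cup X_j(a)\subseteq Z_j^+$, we have $h\in Y_j(b)\subseteq Z$.

Case 2: $h$ is derived by a rule with a premise in $Z_j^+\setminus Z_j^-$. Then either $h\in P_j(a-1,B)$ or the rule is critical. In both cases $h\in Z$.

Case 3: $h$ is derived by a rule without such a premise. Each premise then lies either in $Z_j^-\subseteq Z$, or outside $Z_j^+$ and hence in $Z$ by induction. As $Z$ is closed, $h\in Z$.

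This proves the claim. Now $t(a,b)\in P_j(a,b)$ by (I). Also $t(a,b)\notin Z_j^+$ by (II), because no position used for $Z_j^+$ has second coordinate $b$ or more. The claim gives $t(a,b)\in Z$, a contradiction. ∎

The *load* of a rule is the sum of its weights over all triples for which it is critical. We now put each item into $T$, $G$ or $R$ independently, with probability $1/3$ each.

**Lemma 3** *The expected load of every rule is $O\big(1+(\ln A)/s\big)$.*

**Proof** Fix a rule with head $h$. Let $p_1<\dots<p_d$ be the distinct finite values among $f_1(h),\dots,f_N(h)$, and put $p_{d+1}=\infty$. For $k\le d$, let $q_{k,1}<q_{k,2}<\cdots$ be the distinct finite values among $g_1(h,p_k),\dots,g_N(h,p_k)$. These numbers do not depend on the partition.

Suppose that the rule is critical for $(j,a,b)$. Since $h\in P_j(a,B)\setminus P_j(a-1,B)$, we have $f_j(h)=a$. The set $Z_j^+$ contains $P_i(a,b-1)$ for $i=j$ and for all $i\in G$, but it does not contain $h$. Hence $g_j(h,a)=b$, and $g_i(h,a)\ge b$ for all $i\in G$. So $(a,b)=(p_k,q_{k,l})$ for some $k$ and $l$, and the following event occurs:
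$$F_{k,l}:\quad g_i(h,p_k)\ge q_{k,l}\ \text{ for all } i\in G .$$
For given $(a,b)$ the rule is critical for at most two items $j$, because it has at most two premises and the sets $Z_j^+\setminus Z_j^-$ are disjoint.

For $1\le r\le d+1$ let $E_r$ be the event $f(h)=p_r$. It requires $r-1$ fixed items, one for each of $p_1,\dots,p_{r-1}$, to lie outside $R$. Likewise $F_{k,l}$ requires $l-1$ fixed items to lie outside $G$. Therefore
$$\Pr[E_r\cap F_{k,l}]\le(2/3)^{\max(r,l)-1}.$$

If $E_r$ occurs, the weight of the rule for a triple with $a=p_k$ is $w_{r,k}=1$ for $k\le r$, and $w_{r,k}=1/(s(p_k-p_r))$ for $k>r$. The differences $p_k-p_r$ in the second case are distinct integers between 1 and $A$. So
$$\sum_{k\le d} w_{r,k}\le r+\frac{1+\ln A}{s}.$$
The expected load is therefore at most
$$2\sum_{r,k,l}w_{r,k}\Pr[E_r\cap F_{k,l}]\ \le\ 2\sum_{r,l\ge1}\Big(\frac23\Big)^{\max(r,l)-1}\Big(r+\frac{1+\ln A}{s}\Big)\ =\ O\Big(1+\frac{\ln A}{s}\Big).$$
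∎

**Theorem 1** *Let $n\ge2$, $n'\ge4$ and $m=\min(n,n')$. Every encoding of GCC that narrows the upper counts has size*
$$\Omega\left(\frac{n\,n'\,m}{1+(m\log m)/n}\right).$$
*This is $\Omega(nn'^2/\log n')$ for $n\ge n'$, and $\Omega(nn'^2)$ for $n\ge n'\log n'$.*

**Proof** By Lemma 2, the loads of all rules sum to at least $|T|AB$, whose expectation is $NAB/3$. By Lemma 3, the number of rules is $\Omega\big(NAB/(1+(\ln A)/s)\big)$. The size is at least a third of this number. Finally, $N=\Theta(n)$, $B=\Theta(n')$, $A=\Theta(m)$ and $s=\Theta(n/m)$. ∎

## 5 Weaker narrowing and the Sortedness constraint

The proof requires the encoding to derive something only on the boxes in (I). On these boxes the inexact procedure of [7, Section 6] already finds the target. Its upper bound for $c_v$ is at most $n-\alpha_{v-1}$, where $\alpha_{v-1}$ is the number of variables that the second matching pass of [7] assigns to $1,\dots,v-1$. That pass uses $sa$ variables for $1,\dots,a$ and assigns $x_j$ between $a+1$ and $v-1$. So $\alpha_{v-1}\ge sa+1$, and Theorem 1 holds for every encoding that is at least as strong as this procedure.

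We can also allow an error on every box. An encoding narrows the upper counts *with error less than $k$* if, for every box with a solution and every $i$, it derives all literals $[c_i\le u]$ with $u\ge\overline c_i+k-1$. Here $\overline c_i$ is the largest value of $c_i$ in a solution in the box.

**Corollary 1** *Let $k$ be a positive integer, $n\ge2k$ and $n'\ge4$. For encodings that narrow the upper counts with error less than $k$, the bound of Theorem 1 holds with $n$ replaced by $\lfloor n/k\rfloor$ throughout. For $n=n'$ it is $\Omega(n^3/(k^2\log n))$.*

**Proof** Choose $N,A,B,s$ for $\lfloor n/k\rfloor$ variables. Let each item and each filler consist of $k$ variables with a common range. Let $C(a)$ require $c_i\ge ks$ for $i\le a$, and take $t(a,b)=[c_v\le n-ksa-1]$ with $v=n'-b+1$.

The box in (I) has a solution and $\overline c_v\le n-ksa-k$, so the target is derived. For (II), repeat each value in the solution of Lemma 1 $k$ times and give any leftover variables the value $v$. Then $c_v=n-ksa$. Section 4 now applies. ∎

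The constraint $Sortedness(x_1,\dots,x_n;y_1,\dots,y_n)$ states that $y$ is the nondecreasing rearrangement of $x$. Mehlhorn and Thiel [11] achieve bound consistency for it in linear time after sorting. Encodings are defined as in Section 2.1.

**Corollary 2** *For $n\ge2$ and $n'\ge4$, the bound of Theorem 1 holds for every bound consistent encoding of Sortedness over the values $1,\dots,n'$.*

**Proof** Keep $X_j$ and $Y_j$. Let $C(a)$ consist of the order literals that express $y_{si}\le i$ for $1\le i\le a$, and let $t(a,b)=[y_{sa+1}\le n'-b]$.

The box in (I) has a solution as before. In every solution at least $sa$ of the $x$'s are at most $a$, and $x_j$ is a further one that is at most $n'-b$. This gives (I). The assignment constructed in Lemma 1 has $y_{si}=i$ for $i\le a$ and $y_{sa+1}=n'-b+1$, which gives (II). Section 4 now applies. ∎

## 6 Bound consistency for all variables

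For $0\le a<b\le n'$ write $(a,b]=\{a+1,\dots,b\}$. We introduce an integer variable $c_{ab}\in\{0,\dots,n\}$ and Boolean variables $z_{1ab},\dots,z_{nab}$, and we identify $c_{i-1,i}$ with $c_i$. The decomposition is
$$z_{jab}\iff x_j\in(a,b], \tag{1}$$
$$c_{ab}=\sum_j z_{jab}, \tag{2}$$
$$c_{ab}=c_{ae}+c_{eb}\qquad\text{for } a<e<b \text{ with } a=0,\ e=a+1 \text{ or } e=b-1. \tag{3}$$
Constraints (1), (2) and the case $a=0$ of (3) are from [3]. There are $O(n'^2)$ equations of types (2) and (3).

Consider a state in which each $x_j$ has a non-empty range $D_j$, each $c_{ab}$ has a non-empty range $[L_{ab},U_{ab}]$, and each $z_{jab}$ is true, false or open. We abbreviate $L_{i-1,i}$ and $U_{i-1,i}$ by $L_i$ and $U_i$, and put $L_{00}=U_{00}=0$. Let $W(a,b)$ be the number of $j$ with $D_j\subseteq(a,b]$. The state is *stable* if:

(S1) $z_{jab}$ is true iff $D_j\subseteq(a,b]$. If it is false, neither endpoint of $D_j$ lies in $(a,b]$.

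(S2) $L_{ab}\ge W(a,b)$. If some $z_{jab}$ is open, then $U_{ab}>W(a,b)$.

(S3) In each equation (3), the range of each variable is contained in the sum or difference of the ranges of the other two.

In the first box of the running example, these conditions force $L_{02}\ge2$ and $L_{25}\ge1$. Hence $L_{05}\ge3$ and $U_6\le3$.

For a stable state we define a weighted digraph $\Gamma$ on the nodes $0,\dots,n'$. It has:

- a *forward* arc $i-1\to i$ of weight $U_i$ for each $i$;
- a *backward* arc $b\to a$ of weight $-L_{ab}$ for each $a<b$;
- a *long* arc $0\to n'$ of weight $n$.

A *potential* is an integer vector $S$ with $S_0=0$ such that $S_w-S_u$ is at most the weight of $u\to w$, for every arc. We use the standard facts on difference constraints. A potential exists iff there is no negative cycle, and in that case the maximum of $S_w-S_u$ over all potentials is the distance $dist(u,w)$.

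**Lemma 4** *For every potential $S$ there is a solution within the current ranges with $c_i=S_i-S_{i-1}$ for all $i$.*

**Proof** These counts lie in $[L_i,U_i]$. They sum to $n$ because of the long arc and because $L_{0n'}\ge W(0,n')=n$.

Make $c_i$ copies of each value $i$. For any set of assignment variables, split the union of their ranges into maximal intervals. Such an interval $(a,b]$ contains at most $W(a,b)$ of the ranges, and it has $S_b-S_a\ge L_{ab}\ge W(a,b)$ copies. By Hall's theorem, the variables can be perfectly matched with the copies. ∎

**Lemma 5** *$\Gamma$ has no negative cycle. Furthermore, $dist(a,b)\ge U_{ab}$ for $a<b$, and $dist(i,i-1)\ge-L_i$ for all $i$.*

**Proof** Condition (S3) for the equations whose first index is 0 gives
$$L_{0b}\ge L_{0a}+L_{ab},\quad U_{0a}\le U_{0b}-L_{ab},\quad L_{0,i-1}\ge L_{0i}-U_i,\quad U_{0i}\le U_{0,i-1}+U_i .$$
The cases $a=0$ and $i=1$ are trivial. Since $L_{0n'}=U_{0n'}=n$, both $(L_{0i})_i$ and $(U_{0i})_i$ are potentials. So there is no negative cycle.

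We need two estimates for a path from $u$ to $w$.

(a) If the path visits node 0, its weight is at least $U_{0w}-L_{0u}$. To see this, apply the first potential to the part before node 0 and the second potential to the part after it.

(b) If $u\le w$ and the path avoids the long arc, its weight is at least $U_{u+1}+\dots+U_w$. Indeed, it contains all forward arcs between $u$ and $w$, and its remaining arcs decompose into cycles.

By (S3), $U_{ab}\le U_{0b}-L_{0a}$ and $U_{ab}\le U_{a+1}+\dots+U_b$. Every path from $a$ to $b$ is covered by (a) or (b), so $dist(a,b)\ge U_{ab}$.

Now consider a path from $i$ to $i-1$. If it visits node 0, its weight is at least $U_{0,i-1}-L_{0i}\ge-L_i$, by (a) and (S3). Otherwise it avoids the long arc and contains a backward arc $b\to a$ with $a<i\le b$. Applying (b) before and after this arc shows that the weight is at least
$$-L_{ab}+\sum_{k\in(a,b],\ k\ne i}U_k .$$
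For intervals with at least two values, (S3) gives $L_{a+1,b}\ge L_{ab}-U_{a+1}$ and $L_{a,b-1}\ge L_{ab}-U_b$. Removing values from the ends of $(a,b]$ until only $i$ is left shows that the displayed quantity is at least $-L_i$. ∎

**Lemma 6** *In a stable state, each endpoint of the range of each $c_i$ and each $x_j$ occurs in a solution within the current ranges.*

**Proof** By Lemma 5 there are potentials with $S_i-S_{i-1}=U_i$ and with $S_i-S_{i-1}=L_i$. Lemma 4 turns them into solutions.

Let $v$ be an endpoint of $D_j$. Define $W'$ like $W$, with $D_j$ replaced by $\{v\}$. If $W'(a,b)\ne W(a,b)$, then $W'(a,b)=W(a,b)+1$, the value $v$ lies in $(a,b]$, and $z_{jab}$ is open by (S1). So (S2) gives $W'(a,b)\le U_{ab}$ for all $a<b$.

Add to $\Gamma$ a *new* arc $b\to a$ of weight $-W'(a,b)$ for all $a<v\le b$. By the proof of Lemma 4, a potential of the enlarged graph gives a solution with $x_j=v$. It remains to exclude a negative simple cycle.

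Only two arcs lead from $\{0,\dots,v-1\}$ to $\{v,\dots,n'\}$, namely $v-1\to v$ and the long arc. Every new arc crosses this cut in the other direction. So a simple cycle contains at most two new arcs, and a negative one contains at least one.

Case 1: The only new arc is $b\to a$. The rest of the cycle weighs at least $dist(a,b)\ge U_{ab}\ge W'(a,b)$, so the cycle is not negative.

Case 2: The new arcs are $b\to a$ and $b'\to a'$. The rest of the cycle consists of node-disjoint paths in $\Gamma$ from $a$ to $b'$ and from $a'$ to $b$. One of them, say the first, avoids the long arc and therefore visits all nodes from $a$ to $b'$. Disjointness gives $a'<a$ and $b'<b$. Thus $(a,b']$ and $(a',b]$ are the intersection and the union of $(a,b]$ and $(a',b']$. Counting the ranges contained in these intervals, we get
$$W'(a,b)+W'(a',b')\le W'(a,b')+W'(a',b)\le U_{ab'}+U_{a'b}.$$
By Lemma 5 the two paths together weigh at least this much. Again the cycle is not negative. ∎

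### Implementing the decomposition by clauses

For each integer variable $y$ we include the clauses $[y\ge k+1]\Rightarrow[y\ge k]$. When unit propagation stops without a conflict, the assigned order literals then describe non-empty ranges. We add clauses that make this state stable.

For (1) we use the three usual clauses for $z_{jab}\Leftrightarrow[x_j\ge a+1]\wedge[x_j\le b]$. They enforce (S1).

For (2) we follow [5] and use a sorting network with inputs $z_{1ab},\dots,z_{nab}$ and outputs $[c_{ab}\ge1],\dots,[c_{ab}\ge n]$. There are sorting networks with $O(n\log n)$ comparators [1]. A comparator consists of an AND gate and an OR gate, each given by its three usual clauses. Unit propagation sets to true every wire that carries 1 when the open inputs are read as 0. This gives $L_{ab}\ge W(a,b)$.

The second half of (S2) is a known property of such networks (cf. [6]), and we include the argument. Suppose that $U_{ab}=W(a,b)$ and that the input $z$ is open. Compare the evaluation above with the one in which $z$ is changed to 1. They differ on a single path from $z$ to output number $W(a,b)+1$, and this output is false. At each comparator, the path either leaves through the OR gate, or leaves through the AND gate while the other input is already true. In both cases falsity propagates backwards along the path. So $z$ is false, a contradiction.

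For (3) we write the equation in three ways:
$$c_{ab}=c_{ae}+c_{eb},\qquad n+c_{ae}=c_{ab}+(n-c_{eb}),\qquad n+c_{eb}=c_{ab}+(n-c_{ae}).$$
The unary digits of $n-c$ are the negated digits of $c$ in reverse order. We add the two terms on each right-hand side by a merging network with $O(n\log n)$ comparators [2], and identify its outputs with the unary digits of the left-hand side. Forward propagation of ones and zeros enforces (S3).

**Theorem 2** *For $n,n'\ge2$, GCC has an encoding of size $O(nn'^2\log n)$ that is bound consistent for both the assignment variables and the count variables.*

**Proof** The formula consists of $O(n'^2)$ networks and $O(nn'^2)$ further short clauses. Every solution extends to a model, so unit propagation never removes a solution. If it stops without a conflict, the state is stable, and by Lemma 6 every remaining endpoint occurs in a solution. In particular, a box without a solution leads to a conflict. Applied to boxes with a single point, this also shows that every model projects onto a solution. ∎

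## 7 Conclusion

For $n\ge n'$ we have determined, up to logarithmic factors, the size of the smallest order encoding on which unit propagation achieves bound consistency for all variables of a GCC. It is $nn'^2$, about $n'$ times the size that correctness alone requires. For $n\ge n'\log n'$ the two bounds differ by a factor of $O(\log n)$.

Two questions remain open. When $n$ is much smaller than $n'$, our lower bound is $\Omega(n^2n'/\log n)$ and does not match the upper bound. Also, the lower bound for GCC depends on the upper endpoints of the count variables. We do not know whether substantially smaller encodings exist if only the assignment variables have to be narrowed, even for AllDifferent.

## References

[1] M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ Parallel Steps. *Combinatorica*, 3:1–19, 1983.

[2] K. E. Batcher. Sorting Networks and Their Applications. In *AFIPS Spring Joint Computer Conference*, pages 307–314, 1968.

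[3] C. Bessiere, G. Katsirelos, N. Narodytska, C.-G. Quimper, and T. Walsh. Decompositions of All Different, Global Cardinality and Related Constraints. In *Proceedings of IJCAI*, 2009.

[4] C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh. Circuit Complexity and Decompositions of Global Constraints. In *Proceedings of IJCAI*, 2009.

[5] N. Eén and N. Sörensson. Translating Pseudo-Boolean Constraints into SAT. *Journal on Satisfiability, Boolean Modeling and Computation*, 2:1–26, 2006.

[6] M. Karpiński and M. Piotrów. Smaller Selection Networks for Cardinality Constraints Encoding. In *Proceedings of CP*, 2015.

[7] I. Katriel and S. Thiel. Fast Bound Consistency for the Global Cardinality Constraint. Research Report MPI-I-2003-1-013, Max-Planck-Institut für Informatik, 2003.

[8] A. Krapivin, B. Przybocki, and B. Subercaseaux. Near-Optimal Encodings of Cardinality Constraints. arXiv:2603.28954, 2026.

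[9] P. Kučera, P. Savický, and V. Vorel. A Lower Bound on CNF Encodings of the At-Most-One Constraint. *Theoretical Computer Science*, 762:51–73, 2019.

[10] K. Mehlhorn and Z. Galil. Monotone Switching Circuits and Boolean Matrix Product. *Computing*, 16:99–111, 1976.

[11] K. Mehlhorn and S. Thiel. Faster Algorithms for Bound-Consistency of the Sortedness and the Alldifferent Constraint. In *Proceedings of CP*, volume 1894 of *LNCS*, pages 306–319, 2000.

[12] M. S. Paterson. Complexity of Monotone Networks for Boolean Matrix Product. *Theoretical Computer Science*, 1:13–20, 1975.

[13] V. R. Pratt. The Power of Negative Thinking in Multiplying Boolean Matrices. *SIAM Journal on Computing*, 4:326–330, 1975.

[14] C.-G. Quimper, P. van Beek, A. López-Ortiz, A. Golynski, and S. B. Sadjad. An Efficient Bounds Consistency Algorithm for the Global Cardinality Constraint. In *Proceedings of CP*, 2003.

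[15] J.-C. Régin. Generalized Arc Consistency for Global Cardinality Constraint. In *Proceedings of AAAI*, pages 209–215, 1996.

[16] N. Tamura, A. Taga, S. Kitagawa, and M. Banbara. Compiling Finite Linear CSP into SAT. *Constraints*, 14:254–272, 2009.
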